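\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\DLOO}{D_{\rm LOO}}

\title{Sharp Comparison of Covariance Deficits across Sample Sizes\\
in Volume-Sampled Least Squares}
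\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the normalized covariance deficit of volume-sampled
least squares can shrink when the sample size is reduced. On every full-rank
$m\times d$ design, the deficit $\Delta_s$ is nondecreasing in $s$ in the
Loewner order, whereas $\Delta_s/\kappa_s$ is nonincreasing for an explicit
rational factor $\kappa_s$. Taking leave-one-out as the reference size
multiplies the lower factor of Rhee, Byun, and Seo by more than $(m-s)/2$.
The new factor is dimension-free when a fixed fraction of the $m-d$ surplus
rows is kept. For every pair of sizes, our constants are optimal if
$m\le2d+1$, and optimal within a factor $1+1/d$ otherwise. The proof combines
an exact deficit identity with a refined variance inequality for projection
determinantal processes. Coloops and singular subsets are allowed throughout.
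We also complete the classification of contact spaces: the description by
complement classes extends to designs with coloops, and the contact space at
rank size is an intersection of circuit spans.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Least squares on $s$ volume-sampled rows of an $m\times d$ design is an
unbiased estimate of the full fit. Its whitened covariance $\overline M_s$ is
at most $\alpha_sL^*I_d$, where $L^*$ is the full residual loss and
$\alpha_s=(m-s)/(m-d)$ \cite[Theorem~2.2]{RBS}. The normalized deficit
$\Delta_s=I_d-\overline M_s/(\alpha_sL^*)$ records how far one design and
response stay below this ceiling. In general it is a sum over exponentially
many subsets, but at the leave-one-out (LOO) size $s=m-1$ it is an explicit
matrix $\DLOO$. How much of the deficit seen at one size must survive at a
smaller size?

Rhee, Byun, and Seo \cite[Theorem~3.1]{RBS} proved that, for $d<s<m$ and a
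design without coloops,
\begin{equation}
 b_s\DLOO\preceq\Delta_s\preceq\DLOO,\qquad
 b_s=\frac{s-d}{(m-s)(m-d-1)}.
 \label{eq:old}
\end{equation}
They deduced from it a classification of the contact spaces $\ker\Delta_s$.
As a quantitative statement, \eqref{eq:old} weakens with the size of the pool:
halfway between $d$ and $m$, the factor $b_s$ is $1/(m-d-1)$.

\paragraph{From one reference size to all of them.}
For every full-rank design and all $d\le s<t<m$, we show that
\begin{equation}
 \frac{\kappa_s}{\kappa_t}\,\Delta_t\preceq\Delta_s\preceq\Delta_t,\qquad
 \kappa_s=\frac{(m-d)(s-d)}{(m-d-1)(2m-d-s-1)}.
 \label{eq:new}
\end{equation}
Since $\kappa_{m-1}=1$, the case $t=m-1$ replaces $b_s$ by $\kappa_s$. With
$n=m-d$ and $k=m-s<n$,
\begin{equation}
 \frac{\kappa_s}{b_s}=\frac{nk}{n+k-1}>\frac k2,\qquad
 \kappa_s>\frac{s-d}{2(m-d)}.
 \label{eq:gain}
\end{equation}
The improvement is strict at every interior size other than LOO. At the
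halfway size, $\kappa_s>1/3$ for all $m$ and $d$.

\paragraph{Main results.}
There are three. First, Theorem~\ref{thm:main} proves \eqref{eq:new}, with no
assumption on leverages, coloops, or general position. Second,
Theorem~\ref{thm:contact} identifies the contact space on every design and at
every size $d\le s<m$. This includes the two cases left outside the
classification in \cite{RBS}, namely coloops and $s=d$. Third,
Theorem~\ref{thm:sharp} shows that neither factor in \eqref{eq:new} can be
improved when $m\le2d+1$. Like $b_s$, the factor $\kappa_s$ depends only on
$m-d$ and $s-d$, and it is therefore the best factor of that form. For
$m>2d+1$, the lower factor is within $1+1/d$ of the best possible one.

\paragraph{Scope and organization.}
The design and response are deterministic, the sampler is ordinary fixed-size
volume sampling, and the fit is unweighted. Section~\ref{sec:setup} states the
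comparison and derives an exact formula for the deficit.
Section~\ref{sec:chain} proves the variance inequality, and
Section~\ref{sec:comparison} uses it to prove the comparison.
Sections~\ref{sec:contact}, \ref{sec:families}, and~\ref{sec:risk} treat
contact spaces, optimality, and query risk. One scalar computation is deferred
to the appendix.

\subsection{Relation to prior work}

The closest work is \cite{RBS}. The deficit, the LOO operator, the complement
classes, and the residual-augmented law all come from that paper. Besides
\eqref{eq:old}, its Theorem~5.1 implies the lower factor
$c_{\min}(s-d)/(m-d-1)$, where $c_{\min}$ is one minus the largest leverage.
That factor can exceed $\kappa_s$ on designs of low leverage, but it
degenerates as one leverage approaches one. The same theorem gives an exact
covariance identity in row general position. Our
Proposition~\ref{prop:identity} adds the term needed on other designs. For
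calibrated ridge regression, Rhee \cite[Proposition~3.2]{Rhee} compares
covariance traces at two budgets. The law and estimator there are different,
and the constants depend on the design.

Unbiasedness and the rank-size loss bound are due to Derezi\'nski and Warmuth
\cite{DW}. Kassel and L\'evy \cite{KL} describe the older history of the mean
identity and study rank-size second moments through Cramer's rule and
Cauchy--Binet. We use that standard computation in Section~\ref{sec:contact}.
Our omission chain is the sequential sampler for a projection determinantal
process \cite{HKPV}.

The comparison of up and down operators by conditioning on a face comes from
the theory of high-dimensional expanders, in particular Kaufman and Oppenheim
\cite{KO} and Anari, Liu, Oveis Gharan, and Vinzant \cite{ALOV}; see also
\cite{AL,GM}. The case $F=0$ of Lemma~\ref{lem:local} is their inequality, and
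the right half of \eqref{eq:new} is a direct application of the resulting
variance contraction. The left half needs more. We retain a determinantal
remainder that the general argument drops, and absorb it into a modified
Hilbert norm.

\section{Supported volume sampling and the covariance deficit}
\label{sec:setup}

Fix a full-column-rank $X\in\R^{m\times d}$ and $y\in\R^m$. Let $w^*$ be the
least-squares fit and put
\[
 G=X^\top X,\qquad L^*=\|y-Xw^*\|^2,\qquad A=XG^{-1/2},\qquad
 z=(y-Xw^*)/\sqrt{L^*}.
\]
Thus $[A\ z]$ has orthonormal columns. Write $a_i^\top$ for the rows of $A$,
and set $n=m-d$ and $c_i=1-\|a_i\|^2$. Row $i$ is a \emph{coloop} if $c_i=0$.
Volume sampling draws an $s$-set $S$ with probability
$\det(A_S^\top A_S)/\binom n{s-d}$. On a set of positive probability, the
least-squares fit $w_S$ has normalized error
\[
 v_S=G^{1/2}(w_S-w^*)/\sqrt{L^*}=(A_S^\top A_S)^{-1}A_S^\top z_S.
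\]
For $d\le s<m$, define
\begin{equation}
 \overline M_s=L^*\,\E[v_Sv_S^\top],\qquad
 \Delta_s=I_d-\frac{\overline M_s}{\alpha_sL^*},\qquad
 \DLOO=\sum_i\Bigl(1-\frac{z_i^2}{c_i}\Bigr)a_ia_i^\top .
 \label{eq:definitions}
\end{equation}

\subsection{Endpoint conventions and theorem statement}

We assume throughout that $d\ge1$, $n\ge2$, and $L^*>0$. If $n\le1$ there are
no two sizes below $m$ to compare, and if $L^*=0$ or $s=m$ the covariance
vanishes. At a coloop $z_i=0$, and we read $z_i^2/c_i$ as $0$.

\begin{theorem}[Two-size covariance-deficit comparison]
\label{thm:main}
Let $\kappa_s$ be as in \eqref{eq:new}. For every design and response as
above, and all integers $d\le s<t<m$,
\begin{equation}
 \boxed{\quad\frac{\kappa_s}{\kappa_t}\,\Delta_t\preceq\Delta_s
 \preceq\Delta_t.\quad}
 \label{eq:main}
\end{equation}
Moreover $\Delta_{m-1}=\DLOO$, so that
$\kappa_s\DLOO\preceq\Delta_s\preceq\DLOO$.
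\end{theorem}

The proof is completed in Section~\ref{sec:comparison}.

\subsection{Complement coordinates and the omission chain}
\label{subsec:chain}

Write $P=I_m-AA^\top=NN^\top$, where $N\in\R^{m\times n}$ has orthonormal
columns and rows $n_i^\top$. Then $\|n_i\|^2=c_i$, and $z=N\xi$ for a unit
vector $\xi$. For $T\subseteq[m]$, let $P_T$ be the principal submatrix, let
$\Pi_T$ project orthogonally onto $\spn\{n_i:i\in T\}$, and put
$\Pi_T^\perp=I_n-\Pi_T$. Call $T$ \emph{supported} if $\det P_T>0$. By
Sylvester's identity, the omitted set $T=S^c$, of size $k=m-s$, has law
$\det P_T/\binom nk$.

These laws are coupled as follows. Start with $T_0=\emptyset$. Given $T_k=R$,
put $n_i'=\Pi_R^\perp n_i$ and add index $i$ with probability
$\|n_i'\|^2/(n-k)$. By Gram--Schmidt, each ordering of a $k$-set $T$ has
probability $\det P_T/[n(n-1)\cdots(n-k+1)]$. Hence $T_k$ has the required law
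and the added indices are exchangeable. Since
$\sum_in_i'n_i'^\top=\Pi_R^\perp$, the added unit vector $e=n_i'/\|n_i'\|$
satisfies
\begin{equation}
 \E[ee^\top\mid T_k=R]=\frac{\Pi_R^\perp}{n-k},\qquad
 \E[\Pi_{T_{k+1}}^\perp\mid T_k=R]=\frac{n-k-1}{n-k}\,\Pi_R^\perp .
 \label{eq:step}
\end{equation}

For $x\in\R^m$ and supported $T$, define
\[
 u_T^x=N_T^\top P_T^{-1}x_T,\qquad f_T^x=\xi^\top u_T^x=z_T^\top P_T^{-1}x_T,
\]
with $u_\emptyset^x=0$. The vector $u_T^x$ is the unique $u\in\range\Pi_T$
with $n_i^\top u=x_i$ for all $i\in T$. Therefore
\begin{equation}
 \Pi_Ru_T^x=u_R^x\quad(R\subseteq T),\qquad u_T^{N\theta}=\Pi_T\theta .
 \label{eq:nested}
\end{equation}
Adding $i$ to $R$ changes $u_R^x$ by $(x_i-n_i^\top u_R^x)n_i'/\|n_i'\|^2$.
The conditional mean of this increment is $\Pi_R^\perp N^\top x/(n-k)$. Thus
\begin{equation}
 (f^x_{T_k})_{0\le k\le n}\text{ is a mean-zero martingale whenever }
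 N^\top x=0.
 \label{eq:martingale}
\end{equation}
Finally, $A^\top z=0$ gives
$v_S=-(I_d-A_T^\top A_T)^{-1}A_T^\top z_T=-A_T^\top P_T^{-1}z_T$. Hence
$v^\top v_S=-f_T^{Av}$ for every $v\in\R^d$.

\subsection{An exact identity on all designs}

Put $Q=P-zz^\top$. For $1\le k\le n$, define a quadratic form on $\R^m$ by
\begin{equation}
 \cD_k(x)=\|x\|^2-\frac{k-1}{n-1}\,x^\top Qx-\frac nk\,\E(f_{T_k}^x)^2 .
 \label{eq:extended}
\end{equation}
Because $QA=0$, it extends the deficit:
\begin{equation}
 v^\top\Delta_{m-k}v=\cD_k(Av).
 \label{eq:restriction}
\end{equation}
At $k=1$ we have $n\E(f^x_{T_1})^2=\sum_{c_i>0}x_i^2z_i^2/c_i$. This proves
$\Delta_{m-1}=\DLOO$.

The matrix $Q$ is a projection of rank $n-1$. It is the Gram matrix of the
Parseval frame $\bar n_i=n_i-z_i\xi$ of $\xi^\perp$. For $k\le n-1$, let
$\E_Q$ denote expectation under the law $\det Q_T/\binom{n-1}k$. This is the
residual-augmented law of \cite{RBS}, written for the omitted set. Its sets are
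supported, since $P_T\succeq Q_T$. Define
\[
 \Phi_k(x)=\E_Q\|u_T^x\|^2,\qquad
 \Omega_k(x)=\binom{n-1}{k-1}^{-1}
 \sum_{|T|=k,\ \det P_T=0}x_T^\top\adj(Q_T)x_T .
\]
Here $\Omega_k$ is also defined for $k=n$, and the adjugate of a $1\times1$
matrix is $1$. Both forms are positive semidefinite (PSD).

\begin{proposition}[Regular and singular parts of the deficit]
\label{prop:identity}
For $1\le k\le n$,
\begin{equation}
 \cD_k=\frac{n-k}k\,\Phi_k+\Omega_k\succeq0,
 \label{eq:identity}
\end{equation}
where the first term is absent at $k=n$. The form $\Omega_k$ vanishes on
$\range N$ and is nondecreasing in $k$.
\end{proposition}

\begin{proof}
The determinant lemma gives
$x_T^\top\adj(Q_T)x_T=\det(Q+xx^\top)_T-\det Q_T$. The sum of the principal
$k\times k$ minors of a matrix is invariant under orthogonal conjugation.
Evaluating it in an eigenbasis of $Q$ gives
\[
 \sum_{|T|=k}x_T^\top\adj(Q_T)x_T
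 =\binom{n-1}{k-1}\|x-Qx\|^2+\binom{n-2}{k-1}\|Qx\|^2
 =\binom{n-1}{k-1}\Bigl(\|x\|^2-\frac{k-1}{n-1}x^\top Qx\Bigr).
\]
On a supported set, the Sherman--Morrison formula yields
\[
 x_T^\top\adj(Q_T)x_T=\det(Q_T)\,\|u_T^x\|^2+\det(P_T)\,(f_T^x)^2 .
\]
For fixed $P_T$, both sides are polynomial in $z_T$, so this also holds when
$Q_T$ is singular. Summing over supported and unsupported sets proves
\eqref{eq:identity}.

Suppose $\det P_T=0$. Then $\det Q_T=0$, so the summand of $\Omega_k(x)$ is
$\det(Q+xx^\top)_T$. A null vector of $P_T$ is annihilated by $Q_T$ and by
$N_T^\top$. The summand therefore vanishes for $x\in\range N$.

Since $\Omega_k$ is PSD, it follows that $\Omega_k(x)=\Omega_k(x-Px)$. For
monotonicity we may thus take a unit $x$ with $N^\top x=0$. Then
$Q'=Q+xx^\top$ is a projection of rank $n$. If $(T_k')$ is its chain,
\[
 \Omega_k(x)=\frac nk\,\PP(\det P_{T_k'}=0).
\]
Condition on $T_n'=U$, so that $T_k'$ is a uniform $k$-subset of $U$. As
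$Q'_U$ is invertible, $Q_U$ has rank at least $n-1$, and so does $P_U$. Hence
the rows $(n_i)_{i\in U}$ have at most one linear dependence up to scale. If
there is none, $U$ contributes zero. If its support has size $c$, then
$\det P_{T_k'}=0$ exactly when $T_k'$ contains that support, and $U$
contributes
\[
 \frac nk\binom kc\Big/\binom nc=\binom{k-1}{c-1}\Big/\binom{n-1}{c-1}.
\]
This is nondecreasing in $k$.
\end{proof}

\section{An augmented variance inequality for the omission chain}
\label{sec:chain}

This section concerns the chain of an arbitrary Parseval frame in a space of
dimension $n\ge2$. We will apply it to both $(n_i)$ and $(\bar n_i)$.

Let $\cL_k$ be the space of functions on supported $k$-sets, with inner product
$\langle g,g'\rangle=\E[g(T_k)g'(T_k)]$, and let $\cL_k^0$ be its mean-zero
subspace. The up operator $\sU:\cL_k\to\cL_{k+1}$ and its adjoint are
\[
 \sU g(T)=\frac1{k+1}\sum_{j\in T}g(T\setminus\{j\}),\qquad
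 \sU^*g(R)=\E[g(T_{k+1})\mid T_k=R].
\]
For a traceless $n\times n$ matrix $F$, not necessarily symmetric, set
\[
 |F|^2=\frac n{n-1}\|F\|_{\rm F}^2,\qquad
 h_k^F(T)=\frac n{n-k}\tr(F\Pi_T)\quad(0\le k<n).
\]
We write $\langle F,F'\rangle$ for the inner product belonging to $|\cdot|$.
Since $\tr(F\Pi_T)=-\tr(F\Pi_T^\perp)$, equation \eqref{eq:step} gives
$\sU^*h_k^F=h_{k-1}^F$. As $h_0^F=0$, every $h_k^F$ has mean zero.

\subsection{The determinantal remainder}

\begin{lemma}[Local inequality]
\label{lem:local}
For $1\le k\le n-1$, $g\in\cL_k$, and traceless $F$,
\begin{equation}
 (k+1)\|\sU g\|^2\le\|g\|^2+k\Bigl\{\|\sU^*g+h_{k-1}^F\|^2+|F|^2
 -2\langle g,h_k^F\rangle\Bigr\}.
 \label{eq:local}
\end{equation}
\end{lemma}

\begin{proof}
Condition on $T_{k-1}=R$, and put $\nu=n-k+1\ge2$ and $n_i'=\Pi_R^\perp n_i$.
For $n_i'\ne0$ write $g_i=g(R\cup\{i\})$. Let $\bar g=\sU^*g(R)$ and
\[
 H_R=\sum_{i:\,n_i'\ne0}(g_i-\bar g)\,n_i'n_i'^\top .
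\]
Then $\tr H_R=0$. The next two indices equal $(i,j)$ with probability
$\{\|n_i'\|^2\|n_j'\|^2-(n_i'^\top n_j')^2\}/[\nu(\nu-1)]$. Hence
$\E[g_ig_j\mid R]=\bar g^2-\|H_R\|_{\rm F}^2/[\nu(\nu-1)]$. Expanding the
square of $\sU g$ and using exchangeability, we obtain
\begin{equation}
 (k+1)\|\sU g\|^2=\|g\|^2+k\Bigl\{\|\sU^*g\|^2
 -\frac{\E\|H_R\|_{\rm F}^2}{\nu(\nu-1)}\Bigr\}.
 \label{eq:remainder}
\end{equation}

We bound the remainder by testing $H_R$ against
$F_R=\Pi_R^\perp F\Pi_R^\perp-\nu^{-1}\tr(F\Pi_R^\perp)\Pi_R^\perp$. The matrix
$H_R$ is symmetric, traceless, and supported on $\range\Pi_R^\perp$, while
$g_i-\bar g$ has conditional mean zero. Therefore
\[
 \tr(F_RH_R)=\tr(FH_R)=\nu\,\E[(g_i-\bar g)\tr(F\Pi_{R\cup\{i\}})\mid R].
\]
Taking expectations gives
\begin{equation}
 \E\tr(F_RH_R)=\frac{\nu(\nu-1)}n
 \bigl\{\langle g,h_k^F\rangle-\langle\sU^*g,h_{k-1}^F\rangle\bigr\}.
 \label{eq:cross}
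\end{equation}

To find $\E\|F_R\|_{\rm F}^2$, put $\chi(B)=\|B\|_{\rm F}^2-(\tr B)^2$. If $B'$
is the compression of $B$ to the complement of a unit vector $e$, then
\[
 \chi(B')=\chi(B)-\|Be\|^2-\|B^\top e\|^2+2(\tr B)\,e^\top Be .
\]
By \eqref{eq:step}, a step taken from a complement of dimension $l$ multiplies
the mean of $\chi(\Pi_T^\perp F\Pi_T^\perp)$ by $(l-2)/l$. The product over
$l=\nu+1,\ldots,n$ gives
$\E\chi(\Pi_R^\perp F\Pi_R^\perp)=\nu(\nu-1)|F|^2/n^2$. Also
\[
 \|F_R\|_{\rm F}^2=\chi(\Pi_R^\perp F\Pi_R^\perp)
 +\Bigl(1-\frac1\nu\Bigr)\Bigl(\frac\nu nh_{k-1}^F(R)\Bigr)^2 .
\]
Consequently
\begin{equation}
 \E\|F_R\|_{\rm F}^2=\frac{\nu(\nu-1)}{n^2}
 \bigl\{|F|^2+\|h_{k-1}^F\|^2\bigr\}.
 \label{eq:testnorm}
\end{equation}
Insert $\|H_R\|_{\rm F}^2\ge2n\tr(F_RH_R)-n^2\|F_R\|_{\rm F}^2$ into
\eqref{eq:remainder}. Equations \eqref{eq:cross} and \eqref{eq:testnorm} then
give \eqref{eq:local}.
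\end{proof}

\subsection{Absorbing the remainder into the norm}

Fix a linear space $\cF$ of traceless matrices. Give $\cL_k^0\oplus\cF$ the
squared norm $\|g\|^2+|F|^2$. Put $\cG_n=\cL_n^0\oplus\cF$ and, for $0\le k<n$,
\[
 \cG_k=\bigl\{(g,F)\in\cL_k^0\oplus\cF:
 \langle g,h_k^{F'}\rangle=\langle F,F'\rangle\text{ for all }F'\in\cF\bigr\}.
\]
For $k<n$, each $g\in\cL_k^0$ has exactly one partner $F$ with
$(g,F)\in\cG_k$. In particular $\cG_0=\{0\}$. Let $\sJ_k$ be the orthogonal
projection onto $\cG_k$. For $k<n$ the orthogonal complement of $\cG_k$
consists of the pairs $(h_k^{F'},-F')$, so
\begin{equation}
 \|\sJ_k(g,F)\|^2=\min_{F'\in\cF}\bigl\{\|g+h_k^{F'}\|^2+|F-F'|^2\bigr\}.
 \label{eq:projection}
\end{equation}
The martingale property of $h_k^F$ shows that $\sV(g,F)=(\sU g,F)$ maps
$\cG_k$ into $\cG_{k+1}$. Its adjoint is $\sV^*(g,F)=\sJ_k(\sU^*g,F)$.

\begin{proposition}[Augmented variance inequality]
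\label{prop:augmented}
For $1\le k\le n-1$ and $\gamma\in\cG_k$,
\begin{equation}
 (k+1)\|\sV\gamma\|^2\le\|\gamma\|^2+k\|\sV^*\gamma\|^2\le k\|\gamma\|^2 .
 \label{eq:augmented}
\end{equation}
\end{proposition}

\begin{proof}
Let $\gamma=(g,F_0)$. Apply \eqref{eq:local} with $F\in\cF$, substitute
$\langle g,h_k^F\rangle=\langle F_0,F\rangle$, and add $(k+1)|F_0|^2$ to both
sides. The result is
\[
 (k+1)\|\sV\gamma\|^2\le\|\gamma\|^2
 +k\bigl\{\|\sU^*g+h_{k-1}^F\|^2+|F_0-F|^2\bigr\}.
\]
Minimizing over $F$ gives the first inequality, by \eqref{eq:projection}. The
second states that $\sV:\cG_{k-1}\to\cG_k$ has squared norm at most $(k-1)/k$.
This is true at $k=1$ because $\cG_0=\{0\}$, and \eqref{eq:augmented} at $k$
implies it at $k+1$.
\end{proof}

\begin{corollary}[Functions and vector fields]
\label{cor:fields}
Let $1\le k\le n-1$. For $g\in\cL_k$ and traceless $F$,
\begin{equation}
 (k+1)\|\sU g\|^2\le k\|g\|^2+(\E g)^2-2\langle g,h_k^F\rangle+|F|^2 .
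 \label{eq:scalar}
\end{equation}
If $\mu$ assigns a vector $\mu(T)\in\range\Pi_T$ to each supported $k$-set,
then
\begin{equation}
 (k+1)\,\E\|\sU\mu\|^2\le k\,\E\|\mu\|^2+\frac n{n+1}\|\E\mu\|^2 .
 \label{eq:vector}
\end{equation}
\end{corollary}

\begin{proof}
Let $\cF$ contain all traceless matrices, and let $F_0$ be the partner of
$g_0=g-\E g$. Then \eqref{eq:augmented} gives
$(k+1)\|\sU g_0\|^2\le k\|g_0\|^2-|F_0|^2$. Add $(k+1)(\E g)^2$ and use
$|F_0|^2\ge2\langle F_0,F\rangle-|F|^2$ to get \eqref{eq:scalar}.

Put $\bar\mu=\E\mu$. Apply \eqref{eq:scalar} to the coordinate $\mu_j$ with
$F_j=(e_j\bar\mu^\top-\bar\mu_jI_n/n)/(n+1)$. Since $\Pi_T\mu(T)=\mu(T)$,
\[
 \sum_j\langle\mu_j,h_k^{F_j}\rangle
 =\frac n{(n-k)(n+1)}\,\E\Bigl[\mu^\top\Bigl(\Pi_T-\frac knI_n\Bigr)\bar\mu\Bigr]
 =\frac{\|\bar\mu\|^2}{n+1}.
\]
Moreover
\[
 \sum_j|F_j|^2=\frac n{n-1}\cdot\frac{n-1/n}{(n+1)^2}\,\|\bar\mu\|^2
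 =\frac{\|\bar\mu\|^2}{n+1}.
\]
Summing over $j$ proves \eqref{eq:vector}.
\end{proof}

\section{Comparison across sample sizes}
\label{sec:comparison}

We derive one inequality between two consecutive sizes from the frame
$(\bar n_i)$, and one between three consecutive sizes from the frame $(n_i)$.
A backward induction then combines them.

\subsection{An adapted metric}

Write $x\in\R^m$ as $x_0+N\theta$ with $N^\top x_0=0$, and let $\theta_\perp$
be the component of $\theta$ orthogonal to $\xi$. Set
$F_\theta=\theta\xi^\top-(\xi^\top\theta)I_n/n$ and
\begin{equation}
 |x|^2=\|x_0\|^2+|F_\theta|^2
 =\|x_0\|^2+(\xi^\top\theta)^2+\frac n{n-1}\|\theta_\perp\|^2 .
 \label{eq:metric}
\end{equation}
Throughout this section, $\R^m$ carries the inner product of this norm. We use
it to identify quadratic forms with self-adjoint operators, writing
$B(x,x')=\langle x,Bx'\rangle$ and $B(x)=B(x,x)$. The map $P$ remains an
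orthogonal projection.

The forms below may be singular. For $B\succeq0$ we therefore define
\[
 B^{-1}(w)=\sup_x\{2\langle w,x\rangle-B(x)\}\in[0,\infty].
\]
This equals $B(x')$ when $w=Bx'$, and it is infinite off $\range B$.
Conversely, $B(x)=\sup_w\{2\langle w,x\rangle-B^{-1}(w)\}$. Hence $B\preceq B'$
if and only if $B^{-1}\ge B'^{-1}$ pointwise.

\subsection{Two consecutive sizes}

\begin{proposition}[Inverse-deficit increment]
\label{prop:two}
For $1\le k\le n-2$,
\begin{equation}
 (n-k-1)\,\cD_{k+1}^{-1}\le(n-k)\,\cD_k^{-1}+P .
 \label{eq:two}
\end{equation}
\end{proposition}

\begin{proof}
Use the chain of $(\bar n_i)$, whose dimension is $n-1\ge2$. Fix $x'$, let
$u(R)=u_R^{x'}$ on its $k$-sets, and put $\bar u=\E_Qu$. The component
$u(R)_\perp$ lies in $\spn\{\bar n_i:i\in R\}$. Apply \eqref{eq:vector} to
this component, and \eqref{eq:scalar} with $F=0$ to $\xi^\top u$. Their sum is
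\[
 (k+1)\,\E_Q\|\sU u\|^2\le k\Phi_k(x')+(\xi^\top\bar u)^2
 +\frac{n-1}n\|\bar u_\perp\|^2 .
\]
By \eqref{eq:nested}, $\Phi_k(x',N\theta)=\bar u^\top\theta$. In view of
\eqref{eq:metric}, the last two terms add up to
$\sup_\theta\{2\bar u^\top\theta-|N\theta|^2\}=|P\Phi_kx'|^2$.

Equation \eqref{eq:nested} also gives
$\E_Q[(u_T^x)^\top\sU u(T)]=\Phi_k(x,x')$, where $|T|=k+1$. Expand
$\E_Q\|u_T^x-\frac{k+1}k\sU u(T)\|^2\ge0$ and divide by $k+1$. With
$B_j=\Phi_j/j$, we obtain
\begin{equation}
 B_{k+1}(x)\ge2B_k(x,x')-B_k(x')-|PB_kx'|^2\qquad(x,x'\in\R^m).
 \label{eq:riccati}
\end{equation}
Proposition~\ref{prop:identity} gives $P\Omega_k=0$ and
\[
 \frac{\Omega_{k+1}(x)}{n-k-1}\ge\frac{\Omega_k(x)}{n-k}
 \ge\frac{2\Omega_k(x,x')-\Omega_k(x')}{n-k}.
\]
Adding this to \eqref{eq:riccati} and using \eqref{eq:identity} shows that
\eqref{eq:riccati} also holds with $B_j=\cD_j/(n-j)$. For this choice and
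$w=B_kx'$, it reads $2\langle w,x\rangle-B_{k+1}(x)\le B_k^{-1}(w)+|Pw|^2$.
The supremum over $x$ gives \eqref{eq:two} on $\range B_k$. Elsewhere the right
side of \eqref{eq:two} is infinite.
\end{proof}

\subsection{Three consecutive sizes}

Return to the chain of $(n_i)$ and take $\cF=\{F_\theta:\theta\in\R^n\}$. Write
$f_k^{x_0}$ for the function $T\mapsto f_T^{x_0}$ in $\cL_k^0$. For
$1\le k\le n$, define
\[
 \gamma_k^x=\sJ_k(f_k^{x_0},F_\theta),\qquad
 Y_k(x)=\frac nk\|\gamma_k^x\|^2,\qquad Z_k=I-Y_k .
\]

\begin{proposition}[Transformed deficits]
\label{prop:three}
We have $0\preceq Y_k\preceq I$ for $1\le k\le n$, and
\begin{align}
 \cD_k^{-1}&=Z_k^{-1}+\frac k{n-k}P&&(1\le k\le n-1),
 \label{eq:transform}\\
 \frac{Z_k}{n-k}&\preceq\frac{Z_{k+1}}{n-k-1}&&(1\le k\le n-2),
 \label{eq:first}\\
 Y_{k+1}(x)&\ge2Y_k(x,x')-\frac1kY_k(x')-\frac{k-1}kY_{k-1}(x')
 &&(2\le k\le n-1).
 \label{eq:second}
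\end{align}
The last inequality holds for all $x,x'\in\R^m$.
\end{proposition}

\begin{proof}
Clearly $Y_k\succeq0$. At $k=n$, we have $Z_n(x)=\cD_n(x_0)\ge0$.

Let $k<n$ and $\lambda=k/n$. By \eqref{eq:nested},
$f_T^x=f_T^{x_0}+(1-\lambda)h_k^{F_\theta}(T)+\lambda\,\xi^\top\theta$. The
first two terms have mean zero. Substitution into \eqref{eq:extended} gives
\begin{equation}
 \cD_k(x)=\|x_0\|^2+(1-\lambda)|F_\theta|^2
 -\lambda^{-1}\|f_k^{x_0}+(1-\lambda)h_k^{F_\theta}\|^2 .
 \label{eq:centered}
\end{equation}
In \eqref{eq:projection}, write $F'=(1-\lambda)F_{\theta+\eta}$ with
$\eta\in\R^n$. Using \eqref{eq:centered} and the identity
\[
 |F_\theta|^2-(1-\lambda)|F_{\theta+\eta}|^2
 -\lambda^{-1}|F_\theta-(1-\lambda)F_{\theta+\eta}|^2
 =-\frac{1-\lambda}\lambda|F_\eta|^2,
\]
we find
\[
 Z_k(x)=\max_\eta\Bigl\{\cD_k(x+N\eta)-\frac{1-\lambda}\lambda|N\eta|^2\Bigr\}.
\]
In particular $Z_k\succeq\cD_k\succeq0$. Now express $\cD_k$ as a supremum over
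$w$ and maximize over $\eta$ first:
\[
 Z_k(x)=\sup_w\Bigl\{2\langle w,x\rangle
 -\Bigl[\cD_k^{-1}(w)-\frac\lambda{1-\lambda}|Pw|^2\Bigr]\Bigr\}.
\]
By \eqref{eq:centered}, $\cD_k\preceq I-\lambda P$, so the square bracket is at
least $|w|^2$. It is thus a positive definite quadratic form on $\range\cD_k$
and infinite elsewhere. Such a function is $B^{-1}$ for some $B\succeq0$, and
the display says that $B=Z_k$. This proves \eqref{eq:transform}. Substituting
\eqref{eq:transform} into \eqref{eq:two} cancels every multiple of $P$ and
gives \eqref{eq:first}.

For $\gamma\in\cG_k$, the martingale property \eqref{eq:martingale} gives
\[
 \langle\sV\gamma,\gamma_{k+1}^x\rangle
 =\langle\sV\gamma,(f_{k+1}^{x_0},F_\theta)\rangle
 =\langle\gamma,(f_k^{x_0},F_\theta)\rangle=\langle\gamma,\gamma_k^x\rangle .
\]
Hence $\sV^*\gamma_{k+1}^x=\gamma_k^x$. Expand
$\|\gamma_{k+1}^x-\frac{k+1}k\sV\gamma_k^{x'}\|^2\ge0$ and apply the first
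inequality in \eqref{eq:augmented}. This yields
\[
 \|\gamma_{k+1}^x\|^2\ge\frac{2(k+1)}k\langle\gamma_k^x,\gamma_k^{x'}\rangle
 -\frac{k+1}{k^2}\bigl(\|\gamma_k^{x'}\|^2+k\|\gamma_{k-1}^{x'}\|^2\bigr).
\]
Multiplication by $n/(k+1)$ gives \eqref{eq:second}.
\end{proof}

\subsection{Backward induction}

The operators $Y_k$ need not commute. We will turn \eqref{eq:first} and
\eqref{eq:second} into two lower bounds on $Y_{k-1}$, both functions of $Y_k$.
Each is strong enough on only part of the spectrum, but one fixed average is
strong enough on all of it. Put
\[
 y_j(\tau)=\frac{(n+j-1)\tau-n}{(n+j-1)\tau-j}
 =1-\frac{n-j}{(n+j-1)\tau-j}.
\]

\begin{lemma}[Scalar averaging]
\label{lem:scalar}
Let $2\le k\le n-1$. On the interval $\tau\ge n/(n+k-1)$, the denominators of
$y_{k-1},y_k,y_{k+1}$ are positive and $y_{k+1}>0$. Define
\[
 \varphi_1=1-\frac{n-k+1}{n-k}(1-y_k),\qquad
 \varphi_2=\frac1{k-1}\Bigl(\frac{k\,y_k^2}{y_{k+1}}-y_k\Bigr).
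\]
There is $\omega\in(0,1)$, depending only on $n$ and $k$, such that
$\omega\varphi_1+(1-\omega)\varphi_2\ge y_{k-1}$ on the whole interval.
\end{lemma}

The computation is in Appendix~\ref{app:scalar}.

\begin{proposition}[Monotone transform]
\label{prop:monotone}
The extended-valued forms
\[
 \Theta_k=\frac{(n-k)Z_k^{-1}+kI}{n+k-1},\qquad1\le k\le n-1,
\]
are nonincreasing in $k$.
\end{proposition}

\begin{proof}
Replacing every $Y_k$ by $(1-\varepsilon)Y_k$ preserves $0\preceq Y_k\preceq I$,
\eqref{eq:first}, and \eqref{eq:second}, which are the only properties used
below. It replaces $Z_k$ by $\varepsilon I+(1-\varepsilon)Z_k\succ0$, whose
inverse form tends pointwise to $Z_k^{-1}$ as $\varepsilon\downarrow0$. We may
therefore assume that every $Z_k$ is positive definite. Then $\Theta_k$ is an
operator with spectrum in $[n/(n+k-1),\infty)$, and $Y_k=y_k(\Theta_k)$.

We descend from $k=n-1$ with the hypothesis
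\begin{equation}
 Y_{k+1}\preceq y_{k+1}(\Theta_k).
 \label{eq:hypothesis}
\end{equation}
It holds at $k=n-1$ because $y_n=1$. Suppose it holds at some $k\ge2$. Bound
the left side of \eqref{eq:second} by \eqref{eq:hypothesis}, and choose
$x=y_{k+1}(\Theta_k)^{-1}Y_kx'$. This gives
$Y_{k-1}\succeq\varphi_2(\Theta_k)$. Inequality \eqref{eq:first} at $k-1$ gives
$Y_{k-1}\succeq\varphi_1(\Theta_k)$. Averaging and applying
Lemma~\ref{lem:scalar}, we get $Y_{k-1}\succeq y_{k-1}(\Theta_k)$. Equivalently,
\[
 Z_{k-1}\preceq(n-k+1)\{(n+k-2)\Theta_k-(k-1)I\}^{-1}.
\]
Inverting both sides gives $\Theta_k\preceq\Theta_{k-1}$. This in turn says
that $(n-k)Z_k^{-1}\preceq(n+k-1)\Theta_{k-1}-kI$. A second inversion gives
$Y_k\preceq y_k(\Theta_{k-1})$, which is \eqref{eq:hypothesis} at $k-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:transform}, for $1\le k\le n-1$,
\[
 \frac{n-k}{n+k-1}\,\cD_k^{-1}=\Theta_k-\frac k{n+k-1}(I-P).
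\]
The right side is nonincreasing in $k$, by Proposition~\ref{prop:monotone} and
because $k/(n+k-1)$ increases. Since
\[
 \kappa_{m-k}=\frac n{n-1}\cdot\frac{n-k}{n+k-1},
\]
the forms $\cD_k/\kappa_{m-k}$ are nondecreasing in $k$. Restricting them by
\eqref{eq:restriction} proves the lower bound in \eqref{eq:main} for $s>d$. For
$s=d$ it follows from $\kappa_d=0$ and $\cD_n\succeq0$.

For the upper bound, apply Proposition~\ref{prop:augmented} with $\cF=\{0\}$.
It shows that $\sU:\cL_k^0\to\cL_{k+1}^0$, and hence its adjoint, has squared
norm at most $k/(k+1)$. By \eqref{eq:martingale},
\[
 \frac{\|f_k^{Av}\|^2}k\le\frac{\|f_{k+1}^{Av}\|^2}{k+1}
 \qquad(1\le k\le n-1).
\]
This is $\cD_{k+1}(Av)\le\cD_k(Av)$. The LOO identity was checked after
\eqref{eq:restriction}.
\end{proof}

\section{Contact spaces with coloops and at rank size}
\label{sec:contact}

The contact space $\ker\Delta_s$ takes at most two values as $s$ varies. One is
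described by complement rows and the other by design rows.

Group the nonzero rows $n_i$ into maximal parallel classes $C$, with unit
directions $\widehat n_C$, and put $V_C=\ker A_{-C}$. Coloops belong to no
class. A \emph{circuit} is a minimal set $K\subseteq[m]$ whose design rows are
dependent. Its dependence $\sum_{i\in K}w_ia_i=0$ is unique up to scale. Call
$K$ \emph{inconsistent} if $\sum_{i\in K}w_iz_i\ne0$. Equivalently, no linear
model fits $y$ exactly on $K$.

\begin{theorem}[Contact classification on all designs]
\label{thm:contact}
\leavevmode
\begin{enumerate}
\item[(a)] Let $d<s<m$. If $z=\pm N\widehat n_C$ for a class $C$, then
$\ker\Delta_s=V_C$. Otherwise $\ker\Delta_s=\{0\}$. The spaces $V_C$ are
mutually orthogonal and $\dim V_C=|C|-1$.
\item[(b)] At rank size,
\begin{equation}
 \boxed{\quad\ker\Delta_d=\bigcap_{K\ \mathrm{inconsistent}}
 \spn\{a_i:i\in K\}.\quad}
 \label{eq:rank-contact}
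\end{equation}
In particular, $\overline M_d=L^*I_d$ if and only if every inconsistent circuit
has $d+1$ rows.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Theorem~\ref{thm:main} gives $\ker\Delta_s=\ker\DLOO$ on every design. The
rest follows the argument of \cite[Theorem~4.2]{RBS}. The weight of row $i$ in
$\DLOO$ is $1$ at a coloop, and $1-(n_i^\top\xi)^2/\|n_i\|^2$ otherwise. It
vanishes exactly on the class parallel to $\xi$, if there is one. This
identifies the kernel. The isometry $A$ maps $V_C$ onto the vectors $x$
supported on $C$ with $\sum_{i\in C}x_in_i=0$. That is one linear condition,
and distinct classes give disjoint supports.

(b) For $|S|=d$, put $p_S=\adj(A_S)z_S$. Fix a unit vector $v$ and rotate
coefficient space so that $v=e_1$. Then $v^\top p_S$ is the minor on $S$ of the
matrix obtained from $A$ by replacing its first column by $z$. That matrix has
orthonormal columns, so $\sum_S(v^\top p_S)^2=1$ by Cauchy--Binet. The
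nonsingular sets contribute $\E(v^\top v_S)^2$. Hence
\[
 \Delta_d=\sum_{|S|=d,\ \det A_S=0}p_Sp_S^\top .
\]
If $A_S$ has rank below $d-1$, then $p_S=0$. If it has rank $d-1$, then $S$
contains one circuit $K$, and $\adj(A_S)=qw^\top$, where $q$ spans $\ker A_S$
and $w$ is the dependence of $K$. Thus $p_S\ne0$ exactly when $K$ is
inconsistent, and in that case $p_S^\perp=\spn\{a_i:i\in S\}$. This hyperplane
contains the span of $K$, which proves the inclusion $\supseteq$ in
\eqref{eq:rank-contact}.

Conversely, suppose $v$ lies outside the span of an inconsistent circuit $K$.
Extend $|K|-1$ rows of $K$ to a basis of $\R^d$ by a set $J$ of design rows. In
this basis, $v$ has a nonzero coefficient at some $j\in J$. The set
$S=K\cup(J\setminus\{j\})$ has $d$ rows, has rank $d-1$, and does not span $v$.
Hence $v^\top p_S\ne0$ and $v\notin\ker\Delta_d$. Finally, a circuit spans
$\R^d$ exactly when it has $d+1$ rows.
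\end{proof}

Since $\Delta_s\succeq0$, a query metric $\Xi\succeq0$ attains its trace
ceiling exactly when $\range\Xi\subseteq\ker\Delta_s$. The theorem therefore
decides whole-query contact at every size. Taking $\Xi=I_d$ in (b) gives the
equality cases of the bound $\E\|Xw_S-y\|^2\le(d+1)L^*$ of \cite{DW}. The
coloop example in \cite{RBS} does not conflict with (a). It concerns the
weights $c_i-z_i^2$, which vanish at a coloop, whereas $\DLOO$ gives a coloop
weight one.

\section{An exact family and optimality of the constants}
\label{sec:families}

For $d<s<t<m$, let $\kappa^*(m,d,s,t)$ be the largest number $c$ such that
$c\Delta_t\preceq\Delta_s$ for every $m\times d$ design without coloops and
every positive-loss response. Excluding coloops makes the following statement
apply also on the domain of \eqref{eq:old}.

\begin{theorem}[Optimal factors]
\label{thm:sharp}
If $m\le2d+1$, then $\kappa^*(m,d,s,t)=\kappa_s/\kappa_t$. For every $m$,
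\begin{equation}
 \frac{\kappa_s}{\kappa_t}\le\kappa^*(m,d,s,t)
 \le\Bigl(1+\frac1d\Bigr)\frac{\kappa_s}{\kappa_t}.
 \label{eq:bracket}
\end{equation}
The upper factor $1$ in \eqref{eq:main} is attained for all $m$, $d$, $s$, and
$t$.
\end{theorem}

\begin{proof}
The left inequality in \eqref{eq:bracket} is Theorem~\ref{thm:main}. For the
other direction, put $p=\min\{d,n-1\}$, fix $0<\varepsilon<1$, and let
$\sigma^2=(1-\varepsilon)/p$. Choose an orthonormal basis
$\xi,e_1,\ldots,e_{n-1}$ of $\R^n$. Let $N$ have three groups of rows:
\[
 \sqrt{\frac\varepsilon{d-p+1}}\;\xi\quad(d-p+1\text{ copies}),\qquad
 \frac{\sigma\xi\pm e_j}{\sqrt2}\quad(1\le j\le p),\qquad
 e_j\quad(p<j\le n-1).
\]
There are $n+d=m$ rows, none is zero, and $N^\top N=I_n$. Let the columns of
$A$ be an orthonormal basis of $\ker N^\top$, and take $X=A$ and $y=z=N\xi$.
This design has no coloops.

Let $z_0$ agree with $z$ on the first group and vanish elsewhere. Then
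$\|z_0\|^2=\varepsilon$, $N^\top z_0=\varepsilon\xi$, and $Qz_0=0$. A supported
set contains at most one row of the first group, so $T_k$ meets that group with
probability $k\varepsilon/n$. On this event $f_{T_k}^{z_0}=1$. Definition
\eqref{eq:extended} gives $\cD_k(z_0)\le0$. Thus $z_0$ lies in the kernel of
the PSD form $\cD_k$.

The vector $z-z_0/\varepsilon$ lies in $\ker N^\top$, so it equals $Av$ for
some $v$. By Proposition~\ref{prop:identity}, for $1\le k\le n-1$,
\[
 v^\top\Delta_{m-k}v=\cD_k(z)=\frac{n-k}k\,\E_Q[z_T^\top P_T^{-1}z_T].
\]
The law $\E_Q$ selects $k$ of the directions $e_1,\ldots,e_{n-1}$ uniformly,
and one row for each. Let $J$ count the selected directions with $j\le p$. Then
$Q_T$ is diagonal and $z_T^\top Q_T^{-1}z_T=\sigma^2J$. Since
$P_T=Q_T+z_Tz_T^\top$,
\begin{equation}
 v^\top\Delta_{m-k}v=\frac{n-k}k\,\E\frac{\sigma^2J}{1+\sigma^2J}
 \ \longrightarrow\ \delta_k:=\frac{n-k}k\,\E\frac J{p+J}
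 \qquad(\varepsilon\downarrow0).
 \label{eq:family}
\end{equation}

If $m\le2d+1$, then $p=n-1$ and $J=k$. Hence
$\delta_k=(n-k)/(n+k-1)=\frac{n-1}n\kappa_{m-k}$ for every $k$. The ratio
$v^\top\Delta_sv/v^\top\Delta_tv$ tends to $\kappa_s/\kappa_t$, which proves the
first assertion.

Now let $m>2d+1$, so that $p=d$. Writing $J$ as a sum of indicators gives
\[
 \E\frac J{d+J}=\frac{kd}{n-1}\,\E\frac1{d+1+J'}.
\]
Here $J'$ counts the successes in $d-1$ draws without replacement from $n-2$
items, of which $k-1$ are successes. By Hoeffding's comparison
\cite[Theorem~4]{Hoeffding}, the mean of a continuous convex function of a
sample sum does not decrease when the draws are made with replacement. With
$\rho=(k-1)/(n-2)\le1$, it follows that
\[
 \E\frac1{d+1+J'}\le\int_0^1r^d(1-\rho+\rho r)^{d-1}\,dr\le\frac1{d(1+\rho)}.
\]
The last step holds because the derivative of $r^d(1-\rho+\rho r)^d$ is at
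least $d(1+\rho)$ times the integrand on $[0,1]$. Since $\rho\ge(k-1)/n$,
\[
 \delta_k\le\frac{n-k}{(n-1)(1+\rho)}\le\kappa_{m-k}.
\]
On the other hand $\delta_1=d/(d+1)$, so Theorem~\ref{thm:main} gives
$\delta_{m-t}\ge\kappa_td/(d+1)$. The bound
$\kappa^*\le\delta_{m-s}/\delta_{m-t}$ now proves \eqref{eq:bracket}.

For the upper factor, let $X$ consist of $I_d$, a row of ones, and $n-1$ zero
rows. Let $y$ be the indicator of a zero row. Every supported fit is zero, so
$\Delta_s=I_d$ at every size.
\end{proof}

\section{Consequences for query risk}
\label{sec:risk}

Fix nonzero query features $X_Q$ and targets $y_Q$, and put
$\Xi=G^{-1/2}X_Q^\top X_QG^{-1/2}$. By unbiasedness, the expected excess loss is
\[
 \mathcal R_s:=\E\|X_Qw_S-y_Q\|^2-\|X_Qw^*-y_Q\|^2=\tr(\Xi\overline M_s).
\]
Let $g_s=1-\mathcal R_s/(\alpha_sL^*\tr\Xi)$ be its relative distance from the
ceiling.

\begin{corollary}[Transfer of risk and angular concentration]
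\label{cor:risk}
For $d\le s<t<m$,
\[
 \frac{\kappa_s}{\kappa_t}\,g_t\le g_s\le g_t .
\]
For $d<s<m$ and $\eta>0$, let $\mathcal O_\eta=\{i:1-z_i^2/c_i>\eta\}$. Then
\begin{equation}
 \sum_{i\in\mathcal O_\eta}\frac{a_i^\top\Xi a_i}{\tr\Xi}
 \le\frac{g_s}{\kappa_s\eta}\le\frac{2(m-d)}{s-d}\cdot\frac{g_s}\eta .
 \label{eq:cap}
\end{equation}
\end{corollary}

\begin{proof}
Take the trace of \eqref{eq:main} against $\Xi$. By \eqref{eq:definitions},
$g_{m-1}$ is at least $\eta$ times the sum in \eqref{eq:cap}. Now use
$\kappa_sg_{m-1}\le g_s$ and \eqref{eq:gain}.
\end{proof}

Thus a query whose risk is near the ceiling puts most of its weight on rows
whose complement directions are close to $\pm\xi$. The corresponding bound in
\cite[Section~6]{RBS} has $1/b_s$ in place of $1/\kappa_s$, and so loses a
factor of order $m-s$.

The comparison also removes the leverage factor $c_{\min}$ from the
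multi-output gap of \cite[Section~6]{RBS}, at the cost of a factor below two.

\begin{corollary}[Leverage-free multi-output gap]
\label{cor:multi}
Let $E\ne0$ be the residual matrix of several responses on one design. Let
$\overline M_{s,j}$ be the whitened covariance of output $j$, and put
$\zeta=1-\|E\|_{\rm op}^2/\|E\|_{\rm F}^2$. For $d<s<m$,
\[
 \sum_j\overline M_{s,j}\preceq\alpha_s(1-\kappa_s\zeta)\|E\|_{\rm F}^2\,I_d .
\]
\end{corollary}

\begin{proof}
Since $PE=E$, we have $EE^\top\preceq\|E\|_{\rm op}^2P$. Hence
$(EE^\top)_{ii}\le(1-\zeta)c_i\|E\|_{\rm F}^2$. Average the LOO operators of the
nonzero columns, with weights proportional to their losses. Every coefficient
of $a_ia_i^\top$ in this average is at least $\zeta$, so the average dominates
$\zeta I_d$. Apply Theorem~\ref{thm:main} to each nonzero column and sum.
\end{proof}

\section{Discussion}

When a fixed fraction of the surplus rows is kept, the LOO operator determines
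the covariance deficit up to a constant in every direction. This holds
uniformly over designs and responses. The passage from one size to another is
governed by the single profile $\kappa_s$, and for $m\le2d+1$ the family of
Section~\ref{sec:families} approaches that profile at all sizes at once. The
vanishing of $\kappa_d$ is also necessary. In row general position every
circuit has $d+1$ rows, so $\Delta_d=0$ even when $\DLOO$ is positive definite.

One constant remains undetermined. For fixed $d$ and $m>2d+1$, we locate the
best lower factor only within the interval \eqref{eq:bracket}. We do not know
whether the ratio $\delta_{m-s}/\delta_{m-t}$ from \eqref{eq:family} is its
exact value.

\appendix
\section{Scalar details}
\label{app:scalar}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
Put
\[
 a=(n+k-1)\tau-n\ge0,\qquad b=a+n-k\ge1,\qquad b_\pm=b\pm(\tau-1).
\]
Then $y_k=a/b$ and $y_{k\pm1}=(a\pm\tau)/b_\pm$. We have
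$b_+=a+\tau+n-k-1>0$. The function $b_-=(n+k-2)\tau-(k-1)$ is increasing, and
it exceeds $b$ at the left endpoint, where $\tau<1$. This proves the positivity
claims.

Let $W=\tau b-(\tau-1)a=a+(n-k)\tau$. Then
\[
 y_{k+1}-y_k=\frac W{bb_+},\qquad y_k-y_{k-1}=\frac W{bb_-}.
\]
For the first function,
\begin{equation}
 \varphi_1-y_{k-1}=(n-k+1)\Bigl(\frac1{b_-}-\frac1b\Bigr)
 =(n-k+1)\frac{\tau-1}{bb_-}.
 \label{eq:phi1}
\end{equation}
For the second,
\begin{align*}
 (k-1)(\varphi_2-y_{k-1})
 &=(k-1)(y_k-y_{k-1})-k\frac{y_k}{y_{k+1}}(y_{k+1}-y_k)\\
 &=\frac W{b^2b_-(a+\tau)}\bigl\{(k-1)b(a+\tau)-kab_-\bigr\}.
\end{align*}
Since $a-(k-1)\tau=n(\tau-1)$, the brace equals $-(\tau-1)(nb-ka)$. Therefore
\begin{equation}
 \varphi_2-y_{k-1}=-\psi(\tau)\frac{\tau-1}{bb_-},\qquad
 \psi(\tau)=\frac{n-ky_k(\tau)}{k-1}
 \Bigl(1+\frac{(n-k-1)\tau}{(n+k)\tau-n}\Bigr),
 \label{eq:phi2}
\end{equation}
where the last factor is $W/(a+\tau)$. Both factors of $\psi$ are positive and
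nonincreasing on the interval, which contains $\tau=1$. Combining
\eqref{eq:phi1} and \eqref{eq:phi2} gives
\[
 \psi(1)(\varphi_1-y_{k-1})+(n-k+1)(\varphi_2-y_{k-1})
 =(n-k+1)\frac{(\tau-1)\{\psi(1)-\psi(\tau)\}}{bb_-}\ge0 .
\]
Take $\omega=\psi(1)/\{\psi(1)+n-k+1\}$.
\end{proof}

\end{document}
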